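# A Gradient-Flow Proof of Finite-time Convergence for a Zero-Gradient-Sum Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article gives a short proof of the main theorem of Wu and Li (2020), which states that a Zero-Gradient-Sum (ZGS) algorithm with power-law couplings solves a distributed convex optimization problem in finite time over a fixed, connected, undirected graph. The algorithm is a preconditioned gradient flow of an edge energy that does not involve the costs, and the settling time follows from one inequality for this energy. Strong convexity is not needed: it suffices that each local cost is twice continuously differentiable, has a positive definite Hessian, and attains its minimum. We obtain the published settling-time formula with an explicit value of its constant $\Theta_{\max}$, which involves the number of edges and the state dimension. Two examples show that the formula can fail if $\Theta_{\max}$ is merely a bound on the Hessians, as in the original proof.

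**Keywords:** Multi-agent system, convex optimization, finite-time convergence, gradient flow.

## 1. INTRODUCTION

In distributed estimation, dispatch and learning, a network must often minimize a sum of costs, each known to a single agent. When the answer is needed by a deadline, asymptotic convergence is not enough, and one wants a bound on the time at which all agents hold the minimizer.

The ZGS algorithms of Lu and Tang (2012) keep the sum of the local gradients at zero while the agents approach agreement. Finite-time and prescribed-time variants appear in Song and Chen (2016) and Zhou et al. (2023). In the consensus literature, fractional powers were used for finite-time agreement in Wang and Xiao (2010), and a pair of powers for fixed-time agreement in Parsegov et al. (2013). Wu and Li (2020) insert the latter protocol into the ZGS scheme. Their proof follows Lu and Tang: it builds a Bregman function around the unknown minimizer, bounds it from both sides with the help of an invariant convex set, and applies a fixed-time stability lemma and the comparison principle.

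This paper proves their theorem without these ingredients. We follow the energy of the edges, for which the costs act only as a preconditioner. The main contributions are as follows.

- The theorem is proved under weaker assumptions on the costs, and the Hessians are bounded only along the trajectory.
- The constant $\Theta_{\max}$, which the original statement leaves to the proof, is made explicit. The original proof allows any Hessian bound on the invariant set. **With that reading the settling-time formula is false**, even for scalar quadratic costs.
- On a family of weighted graphs, our bound is shown to have the correct order in the number of agents.

The simplification has a small price. The original route, once corrected, avoids a numerical factor smaller than 2 that appears in our bound. Remark 2 gives that variant as well.

Several ideas are borrowed. The conservation of the gradient sum is due to Lu and Tang (2012). The view of consensus as descent of an edge potential is classical; see Olfati-Saber and Murray (2004) and Cortés (2006). Lemma 1 is the reweighted-Laplacian estimate of Wang and Xiao (2010), Parsegov et al. (2013) and Wu and Li (2020), with the terms counted edge by edge. The passage from growth of a convex function to a lower bound on its gradient follows the idea of Bolte et al. (2017, Theorem 5), and such bounds are used for extinction times in Hauer and Mazón (2019). We have not found this combination applied to ZGS algorithms. None of these results is assumed in the proof of Theorem 1.

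Section 2 collects the preliminaries, Section 3 contains the theorem and its proof, Section 4 gives the examples, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 Notations and Convex Analysis

We write $\|\cdot\|$ for the Euclidean norm. Fix integers $p>q>0$ with $p$ odd and $q$ even, and put $r=q/p\in(0,1)$. For real $s$ we then have $s^{1\pm r}=\operatorname{sgn}(s)|s|^{1\pm r}$. Powers of vectors are taken element-wise.

For $x=(x_1,\dots,x_N)$ with $x_i\in\mathbf R^n$, let
$$\zeta=\frac1N\sum_{i=1}^N x_i,\qquad \xi_i=x_i-\zeta,\qquad \xi=(\xi_1,\dots,\xi_N).$$

A strictly convex function on $\mathbf R^n$ that attains its minimum is coercive, that is, it tends to $+\infty$ at infinity. Indeed, it exceeds its minimum by a fixed amount on the unit sphere about the minimizer, and by convexity it grows at least linearly outside that sphere.

### 2.2 Graph Theory

The graph is fixed, undirected and connected. It has $N\ge2$ nodes and $\ell$ edges, with weights $a_{ij}=a_{ji}>0$ on the edges and $a_{ij}=0$ elsewhere.

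For any positive edge weights $c_{ij}$, the Laplacian satisfies $y^T\mathcal Ly=\sum_{i<j}c_{ij}(y_i-y_j)^2$, so its kernel consists of the constant vectors. Hence $y^T\mathcal Ly\ge\lambda_2(\mathcal L)\|y\|^2$ whenever $\sum_i y_i=0$, where $\lambda_2(\mathcal L)>0$ is the second smallest eigenvalue. Let $\mathcal L_1$ and $\mathcal L_2$ be the Laplacians with weights $a_{ij}^{2/(2-r)}$ and $a_{ij}^{2/(2+r)}$.

The vectors $x_i-x_j$, one for each edge, have $m=n\ell$ coordinates in total. List them as $d_1,\dots,d_m$, let $w_k$ be the weight of the edge that carries $d_k$, and set
$$S_1(x)=\sum_{k=1}^m w_k|d_k|^{2-r},\qquad S_2(x)=\sum_{k=1}^m w_k|d_k|^{2+r}.$$

**Lemma 1.** For every $x$,
$$S_1\ge\lambda_2(\mathcal L_1)^{1-r/2}\|\xi\|^{2-r},\qquad S_2\ge m^{-r/2}\lambda_2(\mathcal L_2)^{1+r/2}\|\xi\|^{2+r}.$$

*Proof.* Let $z_1,\dots,z_m\ge0$ have sum $Z$. Then $\sum_k z_k^{1-r/2}\ge Z^{1-r/2}$ because each $z_k\le Z$, and $\sum_k z_k^{1+r/2}\ge m^{-r/2}Z^{1+r/2}$ by Jensen's inequality. In the first inequality take $z_k=w_k^{2/(2-r)}d_k^2$, for which $Z\ge\lambda_2(\mathcal L_1)\|\xi\|^2$. In the second take $z_k=w_k^{2/(2+r)}d_k^2$, for which $Z\ge\lambda_2(\mathcal L_2)\|\xi\|^2$. ∎

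## 3. MAIN RESULTS

The agents seek to minimize $f=\sum_{i=1}^Nf_i$, where $f_i:\mathbf R^n\to\mathbf R$ is known only to agent $i$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, has a positive definite Hessian at every point, and has a minimizer $x_i^*$.

This is implied by the assumption of Wu and Li (2020), who require strong convexity and locally Lipschitz Hessians. By Section 2.1, each $f_i$ is coercive. Thus $f$ has a unique minimizer $x^*$, which is the only zero of $\nabla f$.

Given gains $\alpha_1,\alpha_2>0$, let $\phi(s)=\alpha_1s^{1-r}+\alpha_2s^{1+r}$. The algorithm is
$$\dot x_i=-\big(\nabla^2f_i(x_i)\big)^{-1}\sum_{j=1}^Na_{ij}\,\phi(x_i-x_j),\qquad x_i(0)=x_i^*.\tag{1}$$
Its right-hand side is continuous, so solutions exist and can be continued as long as they stay bounded. Uniqueness will not be needed.

With
$$\Gamma=\sqrt{\alpha_1\alpha_2}\;\lambda_2(\mathcal L_1)^{\frac12-\frac r4}\,\lambda_2(\mathcal L_2)^{\frac12+\frac r4},$$
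the settling-time bound in Theorem 1 of Wu and Li (2020) is
$$T_{\max}=\frac{2\pi pN^{\frac q{4p}}}{q\sqrt{\alpha_1\alpha_2}\left(\frac{4\lambda_2(\mathcal L_1)}{\Theta_{\max}}\right)^{\frac12-\frac q{4p}}\left(\frac{4\lambda_2(\mathcal L_2)}{\Theta_{\max}}\right)^{\frac12+\frac q{4p}}}=\frac{\pi N^{r/4}\,\Theta_{\max}}{2r\,\Gamma}.\tag{2}$$

**Theorem 1.** Under Assumption 1, every maximal solution of (1) is defined and bounded on $[0,\infty)$, so that
$$\Theta=\sup_{t\ge0}\,\max_i\,\lambda_{\max}\big(\nabla^2f_i(x_i(t))\big)$$
is finite. Moreover, $x_i(t)=x^*$ for all $i$ and all $t\ge T_*$, where
$$T_*=\frac{\pi\,m^{r/4}\,\Theta}{r(2-r)\,\Gamma}.\tag{3}$$
Equivalently, the settling time is at most the value $T_{\max}$ in (2), with
$$\Theta_{\max}=\frac2{2-r}\Big(\frac mN\Big)^{r/4}\Theta .$$

*Proof.* Define the edge energy
$$E=\frac{\alpha_1S_1}{2-r}+\frac{\alpha_2S_2}{2+r}.$$
It is continuously differentiable, with $\nabla_{x_i}E=\sum_ja_{ij}\phi(x_i-x_j)$. Thus (1) reads $H\dot x=-\nabla E$, where $H$ is block diagonal with blocks $\nabla^2f_i(x_i)$.

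Since $\phi$ is odd, the blocks of $\nabla E$ sum to zero. Hence $\sum_i\nabla f_i(x_i)$ is constant in time, and it vanishes at $t=0$. Along a solution we therefore have
$$\sum_i\nabla f_i(x_i)=0,\qquad \dot E=-\nabla E^TH^{-1}\nabla E\le0.\tag{4}$$

*Boundedness.* As $E$ does not increase, Lemma 1 shows that $\xi$ is bounded. By convexity and (4),
$$\sum_if_i(\xi_i)\ \ge\ \sum_i\big(f_i(x_i)-\nabla f_i(x_i)^T\zeta\big)=\sum_if_i(x_i).$$
The $f_i$ are coercive, so $x$ is bounded. The solution is therefore global, and $\Theta<\infty$.

*The gradient inequality.* Put
$$\psi(s)=As^{1-r}+Bs^{1+r},\qquad A=\alpha_1\lambda_2(\mathcal L_1)^{1-r/2},\qquad B=\alpha_2m^{-r/2}\lambda_2(\mathcal L_2)^{1+r/2}.$$
Since $s\psi(s)$ increases from $0$ to $\infty$, we can define $\rho\ge0$ by $\rho\psi(\rho)=(2-r)E$. The sums $S_1,S_2$ depend only on $\xi$ and are homogeneous in it. Euler's identity and Lemma 1 then give
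$$\|\xi\|\,\|\nabla E\|\ \ge\ \xi^T\nabla E=\alpha_1S_1+\alpha_2S_2\ \ge\ \max\big\{\rho\psi(\rho),\ \|\xi\|\psi(\|\xi\|)\big\}.\tag{5}$$
Suppose $E>0$, so that $\xi\ne0$. Use the first entry of the maximum if $\|\xi\|\le\rho$, and the second if $\|\xi\|\ge\rho$. In both cases $\|\nabla E\|\ge\psi(\rho)$. By (4),
$$\dot E\le-\psi(\rho)^2/\Theta .$$

*Integration.* If $E>0$ at time $t$, then $E>0$ on $[0,t]$, and
$$\frac t\Theta\le\int_0^t\frac{-\dot E}{\psi(\rho)^2}\,d\tau\le\frac1{2-r}\int_0^\infty\frac{(s\psi)'}{\psi^2}\,ds=\frac2{2-r}\int_0^\infty\frac{ds}{\psi}.$$
The last equality holds because $(s\psi)'/\psi^2=2/\psi-(s/\psi)'$, and $s/\psi$ vanishes at $0$ and at $\infty$. The substitution $u=s^r$ gives
$$\int_0^\infty\frac{ds}\psi=\frac1r\int_0^\infty\frac{du}{A+Bu^2}=\frac{\pi}{2r\sqrt{AB}}=\frac{\pi m^{r/4}}{2r\Gamma}.\tag{6}$$
Hence $t\le T_*$, and by continuity $E=0$ on $[T_*,\infty)$. On this interval all $x_i$ equal $\zeta$, and (4) becomes $\nabla f(\zeta)=0$. So $\zeta=x^*$. ∎

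**Remark 1.** The dependence on $m$ is not an artifact of this proof. In their inequality (19), Wu and Li (2020) apply the power-mean inequality as if the sum had $N$ terms, whereas it can have $2m$ nonzero terms. This leads them to (2) with $\Theta_{\max}$ equal to a Hessian bound. Section 4 shows that this conclusion can fail.

**Remark 2.** Under their assumptions, the factor $2/(2-r)$ can be removed by returning to their argument, which uses a Hessian bound on a larger set. This variant plays no role in Theorem 1. Let
$$D_i(y,z)=f_i(y)-f_i(z)-\nabla f_i(z)^T(y-z),\qquad V=\sum_iD_i(x^*,x_i).$$
Let $\mathcal C$ be the convex hull of the union of the compact sets $\{z:D_i(x^*,z)\le V|_{t=0}\}$, and suppose that $\nabla^2f_i\le\Theta_{\mathcal C}I$ on $\mathcal C$ for all $i$.

Differentiation gives $\dot V=-\xi^T\nabla E\le0$. So every $x_i$ stays in $\mathcal C$, and $\Theta\le\Theta_{\mathcal C}$. By (4), the optimality of $x^*$ and Taylor's formula,
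$$V\le\sum_iD_i(\zeta,x_i)\le\tfrac12\Theta_{\mathcal C}\|\xi\|^2.$$
By (5), the quantity $\sigma=\sqrt{2V/\Theta_{\mathcal C}}$ then satisfies $\dot\sigma\le-\psi(\sigma)/\Theta_{\mathcal C}$ while it is positive. By (6), the settling time is at most $\pi m^{r/4}\Theta_{\mathcal C}/(2r\Gamma)$. This is (2) with $N$ replaced by $m$ and $\Theta_{\max}=\Theta_{\mathcal C}$.

When the Hessians are bounded globally, Theorem 1 gives a fixed-time result at once.

**Corollary 1.** If Assumption 1 holds and $\nabla^2f_i\le\Lambda I$ on $\mathbf R^n$ for all $i$, then the settling time of (1) is at most $\pi m^{r/4}\Lambda/(r(2-r)\Gamma)$, wherever the local minimizers lie.

This covers positive definite quadratic costs. It also covers costs such as $f_i(z)=\sum_k\log\cosh(z_k-b_{ik})$, which are not strongly convex.

## 4. EXAMPLES

In both examples the costs are strongly convex quadratics, and $T$ denotes the true settling time. The Hessians are constant, so $\Theta$ bounds them on all of $\mathbf R^n$.

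**Example 1 (the number of edges matters).** Take $n=1$, $\alpha_1=\alpha_2=1$ and an even $N\ge4$. Split the agents into two equal groups. Let $f_i(z)=\frac12(z-1)^2$ in the first group and $f_i(z)=\frac12z^2$ in the second, so that $\Theta=1$ and $x^*=\frac12$.

Choose a hub in each group. Join each hub to the rest of its group, and the two hubs to each other, by edges of weight $1$. These edges form a spanning tree of diameter 3. Give every other pair of agents the weight $N^{-2}$.

The states stay in $[0,1]$. Indeed, since $\phi$ is odd and increasing, $\sum_i\max\{x_i-1,0\}^2$ and $\sum_i\max\{-x_i,0\}^2$ do not increase, and both start at zero. Hence $|\phi(x_i-x_j)|\le2$. The total weight between the groups is at most $5/4$, so the sum of the states in the first group changes at rate at most $5/2$. This sum must fall from $N/2$ to $N/4$, and therefore
$$T\ge N/10.$$

Next we bound $\Gamma$. If $\sum_iy_i=0$, then
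$$\|y\|^2\le\frac N4\big(\max_i y_i-\min_i y_i\big)^2\le\frac{3N}4\sum_{\text{tree edges}}(y_i-y_j)^2,$$
so $\lambda_2(\mathcal L_1)\ge1/N$. Every pair has weight at least $N^{-4/(2+r)}$ in $\mathcal L_2$, so $\lambda_2(\mathcal L_2)\ge N^{1-4/(2+r)}$. Together these give $\Gamma\ge N^{-1+r/2}$.

With $\Theta_{\max}=1$, formula (2) is therefore at most $\frac\pi{2r}N^{1-r/4}$. This is less than $T$ as soon as $N^{r/4}>5\pi/r$. On the other hand, $m\le N^2$ gives
$$\frac N{10}\le T\le T_*\le\frac{\pi N}{r(2-r)}.$$
So on this family (3) is sharp up to a factor that depends only on $r$.

**Example 2 (the dimension matters).** Take $N=2$, $a_{12}=1$, $\alpha_1=\alpha_2=\frac12$ and $r=\frac23$, so that $\Gamma=1$. Write $g(s)=2\phi(s)=s^{1/3}+s^{5/3}$.

Fix $J\ge3$, and divide the $n$ coordinates into $J$ blocks, with block $j$ of size $10^{6(J-j)}$. Let $e_j$ be the indicator vector of block $j$, scaled to unit length, and put
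$$P=I-\frac1{10}\sum_{j=1}^{J-1}\big(e_je_{j+1}^T+e_{j+1}e_j^T\big)\ \ge\ \frac45I.$$
Let both costs have Hessian $P^{-1}$, with minimizers $(8,\dots,8)$ and $0$. Then $\Theta\le5/4$, and $x_1+x_2$ is constant.

The difference $d=x_1-x_2$ obeys $\dot d=-Pg(d)$. This equation has a solution that takes a common value $u_j$ on each block $j$, where
$$\dot u_j=-g(u_j)+100\,g(u_{j-1})+10^{-4}g(u_{j+1}),\qquad u_j(0)=8,\qquad u_0=u_{J+1}=0.$$

All of $u_1,\dots,u_J$ are positive on $[0,T)$. Otherwise, at the first time one of them vanishes, some vanishing $u_j$ would have a positive neighbor. It would then have a positive derivative, which is impossible.

Thus $\dot u_j\ge-g(u_j)$ on $[0,T)$, and a fall from $8$ to $1/8$ takes time at least
$$\delta=\int_{1/8}^8\frac{ds}{g(s)}=\frac32\Big(\arctan4-\arctan\frac14\Big)=\frac32\arctan\frac{15}8>\frac\pi2.$$
Moreover, $100\,g(1/8)>34=g(8)$, so $u_j$ cannot drop below $8$ while $u_{j-1}\ge1/8$. By induction, $u_j\ge1/8$ on $[0,j\delta]$. Hence
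$$T>J\pi/2.$$

With $\Theta_{\max}=5/4$, formula (2) equals $\frac{15}{16}2^{1/6}\pi<3\pi/2$, so it fails. Since $J$ is arbitrary, no bound that depends only on the graph, the gains, the exponents and an upper bound on the Hessians can hold in all dimensions.

## 5. CONCLUSION

On a fixed, connected, undirected graph, the finite-time ZGS algorithm is a preconditioned gradient flow of the edge energy. This gives a short proof of its convergence under Assumption 1, with the explicit settling-time bound (3). The examples show that the edge count and the dimension cannot simply be dropped from that bound. Switching topologies are not treated here, because the energy changes with the graph. The exact dependence on the dimension also remains open: it is at least logarithmic by Example 2, and at most of order $n^{r/4}$ by Theorem 1.
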